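\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\sopt}{\sigma_{\mathrm{opt}}}
\newcommand{\slin}{\sigma_{\mathrm{lin}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rowsp}{rowsp}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{The Information Ratio of Slice $q$-Access Structures in Secure Linear Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
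\maketitle

\begin{abstract}
We ask what it costs to realise a prescribed $q$-access structure on $n$ packets when the network is linear over $\F_q$ but the encoder at the source is arbitrary. We consider $\mu$-slices, in which spaces of dimension below $\mu$ are private, those of dimension above $\mu$ reconstruct, and those of dimension $\mu$ are assigned arbitrarily. For fixed $\mu$ and unrestricted packet length, we prove that the worst-case optimal information ratio is $\Theta(\log q)$, uniformly in $n>\mu$, with zero error and perfect privacy. Neither $q$-polymatroids nor linear codes predict this order. Every slice is a $q$-polymatroid port of ratio $2$, while some slices force ratio $\Omega(q\sqrt{n-\mu})$ on linear rank-metric codes.
\end{abstract}

\section{Introduction}

In a linearly coded network, each link carries an $\F_q$-linear combination of the $n$ packets sent by the source \cite{ACLY}. What an observer can learn is therefore governed by a subspace of $\F_q^n$, the span of the coding vectors on the observed links. Secure network coding usually asks for privacy against all subspaces up to a given dimension \cite{CY}, and coset codes built from maximum rank distance codes achieve this optimally \cite{SK}.

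Secret sharing allows much finer requirements than a threshold. Byrne, Dinesen, Freij-Hollanti and Hollanti \cite{BDFH,DBFH} brought this freedom to networks by introducing \emph{$q$-access structures}, which list the reconstructing and the private subspaces. They showed that a nested pair of linear rank-metric codes induces such a structure as a port of a $q$-polymatroid, and they measured its efficiency by the \emph{information ratio}, the size of a packet relative to the size of the message.

Here we start from the structure and look for the best code. The network fixes the linear relations among the packets, but it does not require the source to encode linearly. The first case beyond thresholds is that of a \emph{slice}, where receivers and eavesdroppers observe the same number $\mu$ of independent combinations and differ only in which ones they observe. Even two packets $X,Y\in\F_q^m$ raise a question:
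\begin{quote}
Given an arbitrary set $\Delta\subseteq\F_q$, how long a message can be revealed by $X+tY$ for every $t\in\Delta$ and hidden by $X+tY$ for every $t\notin\Delta$?
\end{quote}
When $\Delta$ contains half of the field, linear codes carry only $O(1/q)$ field elements per coordinate. We show that the true answer is a constant number of \emph{bits} per coordinate, whatever the field and whichever half is chosen.

\subsection{Contributions and Related Work}
Let $1\le\mu<n$. Logarithms are to base $2$, and packets may be arbitrarily long. We prove the following.
\begin{itemize}
\item Every $\mu$-slice is realised, with zero error and perfect privacy, at information ratio $O(\mu\log q)$. The constant is absolute, so there is no dependence on $n$. For even $q$ the optimal ratio is at most $16\mu\log q+5$ (Theorem~\ref{thm:upper}).
\item Some $\mu$-slices require ratio at least $\log q/\log 9$ from every encoder (Theorem~\ref{thm:lower}). The $q$-polymatroid axioms cannot detect this growth, since every slice is a port of ratio $2$ (Proposition~\ref{prop:port}).
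\item Some $\mu$-slices require ratio at least $\frac1{12}\sqrt{(n-\mu)(q^2-1)}$ from linear codes (Theorem~\ref{thm:linear}). For two packets, with $a\ge1$ reconstructing and $b\ge1$ private points, the linear optimum is exactly $\min\{a,b\}$ (Theorem~\ref{thm:two}).
\end{itemize}
For fixed $\mu$, the gain from non-linear encoding is thus unbounded in $q$, and unbounded in $n$ over every fixed field.

Non-linear objects have entered this framework in two ways. Almost affine rank-metric codes yield $q$-matroid ports \cite{BD}, and entropic $q$-polymatroids need not be representable \cite{Din}. As far as we know, the cost of realising an arbitrary slice has not been studied.

Realising a slice is a compound wiretap problem \cite{LKPS}. For its Gaussian counterpart, Khisti \cite{Kh} obtained secure degrees of freedom that do not decay with the number of observers, for almost all real channel gains. He also gave a non-linear code for two packets over $\F_3$. Our results show that over a large finite field the rate, in field elements per coordinate, must decay in the worst case, and they give the order of the decay.

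Slices of the Boolean lattice, of fixed height, have constant information ratio for long secrets by work of Applebaum and Arkis \cite{AA}, which builds on \cite{AARV}. From these papers we take the idea of treating all Boolean functions at once, shifting them by the observer's input, and pairing functions that differ by the target function. Their protocol processes the input one server at a time, and its total length grows with the number of servers. Our main new step is to carry out the entire shift at once, by diagonalising it over a field of a different characteristic. We obtain exact privacy from Tverberg's theorem, a device used by Kapre \cite{Kap} in classical secret sharing.

The general lower bound uses the Kakeya argument of Dvir \cite{Dvir}, with the multiplicities of \cite{DKSS}, and the passage to entropy due to Green and Ruzsa \cite{GR}. The bound for linear codes adapts the degree argument of Smolensky \cite{Smo}.

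\subsection{Organization}
Section~\ref{sec:prelim} fixes the model and recalls two tools. The non-linear schemes are constructed in Section~\ref{sec:upper}, and Section~\ref{sec:lower} shows that their dependence on $q$ is optimal. Section~\ref{sec:linear} compares them with $q$-polymatroid ports and linear codes. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $P=\F_q^n$ and call one-dimensional subspaces \emph{points}. Random variables take finitely many values, entropies are in bits, and $h_2$ is the binary entropy function.

\subsection{Ports and Slices}
A \emph{perfect $q$-access structure} $\bS=(\Gamma,\A)$ is a partition of the subspaces of $P$ such that $\Gamma$ is closed under taking larger subspaces \cite{BDFH}.

A \emph{$q$-polymatroid} on a space $E$ is a monotone, submodular, rational-valued function $\rho$ on the subspaces of $E$ with $0\le\rho(V)\le\dim V$. Suppose that $E=P_0\oplus P$ with $\dim P_0=1$ and $\rho(P_0)>0$. Then $\bS$ is the \emph{port} of $\rho$ if $\rho(V+P_0)-\rho(V)$ equals $0$ on $\Gamma$ and $\rho(P_0)$ on $\A$. The information ratio of the port is $\max_p\rho(p)/\rho(P_0)$, where $p$ runs over the points of $P$.

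\begin{definition}
Let $1\le\mu<n$. A \emph{$\mu$-slice} is a perfect $q$-access structure such that $V\in\A$ whenever $\dim V<\mu$ and $V\in\Gamma$ whenever $\dim V>\mu$.

Let $U\le W\le P$ have dimensions $\mu-1$ and $\mu+1$. The $q+1$ spaces strictly between them form a \emph{pencil}. It has \emph{type $(a,b)$} if $a$ of its members lie in $\Gamma$ and $b$ lie in $\A$.
\end{definition}

Every partition of the $\mu$-dimensional subspaces into two classes defines a $\mu$-slice.

\subsection{Schemes and Information Ratios}
\begin{definition}
A \emph{scheme} assigns a probability distribution on $\F_q^{n\times m}$ to each element of a finite set of at least two messages. Let $x$ be a uniform message and let $C$ be drawn from its distribution. The \emph{observation} of $V\le P$ is $C_V=BC$, where the rows of $B$ form a basis of $V$.

The space $V$ \emph{reconstructs} if $H(x\,|\,C_V)=0$, and it is \emph{private} if $I(x;C_V)=0$. The scheme \emph{realises} $(\Gamma,\A)$ if all members of $\Gamma$ reconstruct and all members of $\A$ are private. Its \emph{information ratio} is
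\[
\max_p H(C_p)/H(x),
\]
which is at most $m\log q/H(x)$.
\end{definition}

Privacy means that $C_V$ has the same distribution for every message. Both properties therefore survive when some messages are discarded. To \emph{concatenate} random matrices is to place their columns side by side.

A scheme is \emph{linear} if $C$ is uniform on an $\F_q$-linear code $\C_1\le\F_q^{n\times m}$ and $x=\pi(C)$ for a linear surjection $\pi\colon\C_1\to\F_q^\ell$. This is the coset scheme of the nested pair $\ker\pi<\C_1$, and its information ratio agrees with that of the associated generalized port in \cite{BDFH}. Let $\C_1(V^\perp)$ be the subcode of all $X$ with $vX=0$ for every $v\in V$. Then
\begin{equation}\label{eq:lin}
V\text{ reconstructs}\iff\pi(\C_1(V^\perp))=0,\qquad
V\text{ is private}\iff\pi(\C_1(V^\perp))=\F_q^\ell.
\end{equation}

We denote by $\sopt(\bS)$ the infimum of the information ratio over all schemes realising $\bS$, and by $\slin(\bS)$ the infimum over the linear ones.

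\subsection{Two Tools}
The first is the standard threshold scheme from Gabidulin codes; see \cite{SK,BDFH}.

\begin{lemma}\label{lem:thr}
Let $1\le k\le n'<L$. There is a scheme on $\F_q^{n'\times L}$ with message set $\F_{q^L}$ in which spaces of dimension at least $k$ reconstruct and all others are private.
\end{lemma}
\begin{proof}
Fix $\F_q$-independent $\beta_0,\dots,\beta_{n'}\in\F_{q^L}$. Choose $F(T)=\sum_{i<k}c_iT^{q^i}$ uniformly subject to $F(\beta_0)=x$, and let row $i$ be the coordinate vector of $F(\beta_i)$. A space $V$ observes $F$ on a subspace of $\langle\beta_1,\dots,\beta_{n'}\rangle$ of dimension $\dim V$. The claim follows because evaluation at any $k$ independent elements is a bijection from these polynomials to $\F_{q^L}^k$.
\end{proof}

\begin{theorem}[Tverberg \cite{Tv}]\label{thm:tv}
Any list of at least $(r-1)(D+1)+1$ points of $\mathbb{R}^D$ can be partitioned into $r$ parts whose convex hulls have a common point.
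\end{theorem}

\section{Non-Linear Schemes for Slices}\label{sec:upper}

We first show that a difference in entropy between two families of observations is enough to build a scheme. We then produce such a difference for an arbitrary partition of an affine chart of the Grassmannian, and finally we combine the charts.

\begin{lemma}\label{lem:gap}
Let $X\in\F_q^{n\times m}$ be random and let $0\le h_0<h_1$. Let $\mathcal R$ and $\mathcal Q$ be families of subspaces with $H(X_V)\ge h_1$ for $V\in\mathcal R$ and $H(X_W)\le h_0$ for $W\in\mathcal Q$. For $0<\varepsilon<h_1-h_0$ and all large $N$, there is a scheme with $Nm$ columns and at least $2^{N(h_1-h_0-\varepsilon)}$ messages in which the members of $\mathcal R$ reconstruct and those of $\mathcal Q$ are private.
\end{lemma}
\begin{proof}
Put $\eta=\varepsilon/4$. A \emph{sample} is a concatenation of $N$ independent copies of $X$. Call it \emph{typical} if its observation by each $V\in\mathcal R$ has probability at most $2^{-N(h_1-\eta)}$, and its observation by each $W\in\mathcal Q$ has probability at least $2^{-N(h_0+\eta)}$. By the law of large numbers, a sample is typical with probability tending to $1$.

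Draw $T=\lceil2^{N(h_1-2\eta)}\rceil$ independent samples. Discard those that are not typical, and those that share their observation by some $V\in\mathcal R$ with another sample. A typical sample is discarded with probability at most $|\mathcal R|\,T\,2^{-N(h_1-\eta)}$, which tends to $0$. Hence some outcome retains at least $T/2$ samples, and every $V\in\mathcal R$ distinguishes them.

On the retained samples, each $W\in\mathcal Q$ has at most $2^{N(h_0+\eta)}$ possible observations. Represent a sample by the indicator vectors of its observations by all $W\in\mathcal Q$. This is a point of $\mathbb R^D$ with $D\le|\mathcal Q|\,2^{N(h_0+\eta)}$. Theorem~\ref{thm:tv} gives $\lfloor T/(2D+2)\rfloor\ge2^{N(h_1-h_0-\varepsilon)}$ parts whose convex hulls share a point.

Take the parts as messages, and encode each by the convex weights that express the common point. That point lists the distributions of the observations by all $W\in\mathcal Q$, so these do not depend on the message.
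\end{proof}

Let $G$ be the additive group of $\F_q^{\mu\times(n-\mu)}$. The spaces $V_u=\rowsp[\,I_\mu\ \ u\,]$, $u\in G$, form the \emph{standard chart}. If $X'$ consists of the first $\mu$ rows of a matrix $X$ and $X''$ of the remaining rows, then $V_u$ observes
\[
X_u=X'+uX''.
\]

Fix $\Delta\subseteq G$, with indicator function $1_\Delta\in\F_2^G$, and put $M=|G|\,2^{|G|}$. We begin with an idealised system in which the observer $u$ sees a signal shifted by $u$. Let $\Sigma$ be either a finite field $K$ or the subset $\{-1,1\}$ of $\mathbb Z$. Choose $M$ independent uniform symbols $s(e,z)\in\Sigma$, indexed by $e\in\F_2^G$ and $z\in G$.

For each \emph{block} $(\varphi,i)\in\F_2^G\times\F_2$, define a signal $r_{\varphi,i}$ on $G$ by
\[
r_{\varphi,i}(z)=s\bigl(\varphi(z+\cdot)+i\,1_\Delta,\ z\bigr).
\]
Define a mask $w_{\varphi,i}$ on $G$ by letting $w_{\varphi,i}(z)$ be $0$ if $\varphi(z)=0$, and a new independent uniform element of $\Sigma$ if $\varphi(z)=1$. Let $y^u$ be the vector of the $2M$ values
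\begin{equation}\label{eq:y}
y^u_{\varphi,i}(z)=w_{\varphi,i}(z)+r_{\varphi,i}(z-u).
\end{equation}

\begin{lemma}\label{lem:ideal}
If $\Sigma=K$, then $H(y^u)$ equals $2M\log|K|$ for $u\in\Delta$ and $\frac32M\log|K|$ for $u\notin\Delta$. If $\Sigma=\{-1,1\}$, then $H(y^u)$ equals $2M$ for $u\in\Delta$ and $\frac{15}8M$ for $u\notin\Delta$.
\end{lemma}
\begin{proof}
Given $(e,z)$ and $i$, exactly one $\varphi$ satisfies $\varphi(z+\cdot)+i1_\Delta=e$. The symbol $s=s(e,z)$ then occurs in $y^u_{\varphi,i}(z+u)$. It is masked there if and only if $\varphi(z+u)=e(u)+i1_\Delta(u)$ equals $1$. Thus the entries of $y^u$ form $M$ independent pairs, one for each symbol.

If $u\in\Delta$, each pair has the form $(s,s+w)$ in some order, and has entropy $2\log|\Sigma|$.

If $u\notin\Delta$, half of the pairs have the form $(s,s)$, with entropy $\log|\Sigma|$. The other half have the form $(s+w,s+w')$. Over $K$ such a pair has entropy $2\log|K|$. For $\Sigma=\{-1,1\}$ it takes six values with probability $1/8$ and one with probability $1/4$, so its entropy is $11/4$.
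\end{proof}

The Fourier transform turns the shift in \eqref{eq:y} into multiplication by a character of $u$. The next proof shows that the network can perform this multiplication at bounded cost, exactly for even $q$ and with small noise for odd $q$.

\begin{proposition}\label{prop:gap}
There is an absolute constant $\gamma_0>0$ with the following property. Let $\gamma=\gamma_0$ if $q$ is odd, and let $0<\gamma<1/4$ if $q$ is even. For every $\Delta\subseteq G$ there are $m\ge1$, $h_0\ge0$ and a random $X\in\F_q^{n\times m}$ such that
\[
H(X_u)\ge h_0+\gamma m/\mu\quad\text{for }u\in\Delta,\qquad H(X_u)\le h_0\quad\text{for }u\notin\Delta.
\]
\end{proposition}
\begin{proof}
Let $\omega$ denote the collection of all symbols and masks. The matrix $X$ will be a concatenation of $n\times\mu$ \emph{pieces} $Y$, drawn independently given $\omega$. We write $\Tr$ for the trace from $\F_q$ to its prime field and $\tr$ for the matrix trace. The characters of $G$ are indexed by the $|G|$ matrices $\xi\in\F_q^{(n-\mu)\times\mu}$. We omit the block from the notation.

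\emph{Even $q$.} Take $\Sigma=K$ of odd order and put $k=\lceil\log|K|\rceil$. Let
\[
t_\xi(u)=\Tr\tr(u\xi)\in\F_2,\qquad \hat f(\xi)=\sum_{z\in G}(-1)^{t_\xi(z)}f(z)\quad\text{for }f\in K^G.
\]
This transform is invertible, since $|G|\ne0$ in $K$. By \eqref{eq:y},
\[
\hat y^u(\xi)=\hat w(\xi)+(-1)^{t_\xi(u)}\hat r(\xi).
\]
For each block and each $\xi$, write $\hat w(\xi)+\hat r(\xi)$ and $\hat w(\xi)-\hat r(\xi)$ as $k$-bit strings, using a fixed injection of $K$. For each bit position, let $b_0,b_1\in\F_2$ be the respective bits. Form a piece with $Y''=(b_0+b_1)\xi$ and with $Y'$ uniform subject to $\Tr\tr Y'=b_0$. Then $Y_u=Y'+uY''$ is uniform among the $\mu\times\mu$ matrices with
\[
\Tr\tr Y_u=b_0+(b_0+b_1)t_\xi(u)=b_{t_\xi(u)}.
\]
It follows that $X_u$ determines $y^u$ and, given $y^u$, is uniform on a set whose size depends on neither $u$ nor $y^u$. Hence $H(X_u)-H(y^u)$ is independent of $u$. By Lemma~\ref{lem:ideal}, the entropy gap is $\frac12M\log|K|$, while $m=2Mk\mu$. As $|K|$ grows, the gap divided by $m/\mu$ tends to $1/4$.

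\emph{Odd $q$.} Take $\Sigma=\{-1,1\}$. Let $\chi$ be a non-trivial complex additive character of $\F_q$, and put
\[
\psi_\xi(u)=\chi(\tr(u\xi)),\qquad \hat f(\xi)=|G|^{-1/2}\sum_{z\in G}\psi_\xi(z)f(z).
\]
This transform is unitary, and $\hat y^u(\xi)=\hat w(\xi)+\psi_\xi(u)\hat r(\xi)$.

For complex $\alpha,\beta$ of modulus at most $1$, define a \emph{$(\xi,\alpha,\beta)$-piece} by tossing a fair coin. On heads, put $Y''=0$ and draw $Y'$ with density $1+\operatorname{Re}(\alpha\bar\chi(\tr Y'))$ relative to the uniform distribution. On tails, put $Y''=\xi$ and use the density $1+\operatorname{Re}(\beta\bar\chi(\tr Y'))$. Averaging the two cases, we find that $Y_u$ has density
\begin{equation}\label{eq:dens}
1+\tfrac12\operatorname{Re}\bigl((\alpha+\psi_\xi(u)\beta)\,\bar\chi(\tr Y_u)\bigr).
\end{equation}
As $q$ is odd, $\chi^2$ is non-trivial, and so
\begin{equation}\label{eq:mean}
\E\,\chi(\tr Y_u)=\tfrac14(\alpha+\psi_\xi(u)\beta).
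\end{equation}

Let $R$ be a large integer, to be fixed below. For each block and each $\xi$, put $\Lambda=\max\{|\hat w(\xi)|,|\hat r(\xi)|\}$, and call this pair of indices \emph{bad} if $\Lambda>R$. Form $R^4$ pieces with parameters $(\xi,\hat w(\xi)/R,\hat r(\xi)/R)$, or with parameters $(\xi,0,0)$ in the bad case. Thus $m=2MR^4\mu$. We estimate the two terms of
\[
H(X_u)=H(X_u\,|\,\omega)+I(\omega;X_u).
\]

The first term is a sum over blocks. By \eqref{eq:dens} and $|\psi_\xi(u)|=1$, the contribution of a block is the expectation of a fixed function of the pair $(w,r(\cdot-u))$. Within a block, the entries of $r$ are independent, uniform, and independent of $w$. The distribution of this pair is therefore the same for all $u$, and so is $H(X_u\,|\,\omega)$.

For the second term, recall that independent uniform signs $\epsilon_z$ satisfy $\E|\sum_zc_z\epsilon_z|^4\le3(\sum_z|c_z|^2)^2$. This gives $\E\Lambda^4\le6$, whence
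\begin{equation}\label{eq:bad}
\Pr(\text{bad})\le6/R^4,\qquad \E\bigl[|\hat y^u(\xi)|^21_{\text{bad}}\bigr]\le\E\bigl[4\Lambda^21_{\Lambda>R}\bigr]\le24/R^2.
\end{equation}
By \eqref{eq:dens}, the distribution of $X_u$ given $\omega$ depends only on $y^u$ and on the $2M$ indicators of badness. Therefore
\begin{equation}\label{eq:Iup}
I(\omega;X_u)\le H(y^u)+2Mh_2(6/R^4).
\end{equation}

In the other direction, estimate $\hat y^u(\xi)$ by $4R$ times the average of $\chi(\tr Y_u)$ over the corresponding $R^4$ pieces. By \eqref{eq:mean}, the mean of this estimate given $\omega$ is $\hat y^u(\xi)$, or $0$ in the bad case. Its conditional variance is at most $16/R^2$. By \eqref{eq:bad}, its mean squared error is at most $40/R^2$.

Invert the Fourier transform and round each entry to the nearest element of $\{-2,\dots,2\}$. A wrong entry requires a squared error of at least $1/4$. By unitarity, the expected fraction of wrong entries is at most $\tau=160/R^2$. Fano's inequality and the concavity of $h_2$ now give, for $\tau\le1/2$,
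\begin{equation}\label{eq:Ilow}
I(\omega;X_u)\ge I(y^u;X_u)\ge H(y^u)-2M\bigl(h_2(\tau)+2\tau\bigr).
\end{equation}

Fix $R$ so large that $h_2(6/R^4)+h_2(\tau)+2\tau\le1/32$; for instance, $R=2^9$ suffices. By Lemma~\ref{lem:ideal}, \eqref{eq:Iup} and \eqref{eq:Ilow}, the entropy gap is at least $M/8-M/16=M/16$. We may therefore take $\gamma_0=1/(32R^4)$.
\end{proof}

Let $\delta$ be the proportion of the $\mu$-dimensional subspaces that lie in the standard chart. The formula for the Gaussian binomial coefficient gives $\delta\ge\prod_{i=1}^\mu(1-q^{-i})>1/4$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0$ such that, for all $q$ and $1\le\mu<n$, every $\mu$-slice $\bS$ on $\F_q^n$ satisfies
\[
\sopt(\bS)\le c_0\,\mu\log q.
\]
If $q$ is even, then $\sopt(\bS)\le(4\mu\log q+1)/\delta+1\le16\mu\log q+5$.
\end{theorem}
\begin{proof}
Let $\gamma$ be as in Proposition~\ref{prop:gap}, fix $c>\mu\log q/\gamma$, and let $L$ be large. For $g\in\mathrm{GL}_n(\F_q)$, let $\mathcal U_g=\{V_ug: u\in G\}$. After a change of coordinates, we have two schemes with message set $\F_{q^L}$ for each $g$.
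\begin{enumerate}
\item By Proposition~\ref{prop:gap} and Lemma~\ref{lem:gap}, there is a scheme with at most $cL$ columns in which the members of $\Gamma\cap\mathcal U_g$ reconstruct and those of $\A\cap\mathcal U_g$ are private.
\item There is a scheme with $L$ columns in which the members of $\mathcal U_g$ reconstruct and all other spaces of dimension at most $\mu$ are private. For the standard chart, apply Lemma~\ref{lem:thr} with $k=n'=\mu$ to the first $\mu$ rows and set the other rows to zero.
\end{enumerate}

Put $N=|\mathrm{GL}_n(\F_q)|$. By transitivity, each $\mu$-dimensional space lies in $\mathcal U_g$ for exactly $k=\delta N$ values of $g$. Encode the message $x\in\F_{q^L}^k$ as a word $(x_g)_g$ of a Reed--Solomon code of length $N$ and dimension $k$. For each $g$, choose an independent uniform key $\kappa_g\in\F_{q^L}$. Send $x_g+\kappa_g$ by scheme 1) and $\kappa_g$ by scheme 2). Also send the $k$ entries of $x$ by Lemma~\ref{lem:thr} with threshold $\mu+1$. Concatenate all these matrices, using independent randomness.

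A space of dimension greater than $\mu$ recovers $x$ from the last part. A $\mu$-dimensional member of $\Gamma$ recovers $k$ of the symbols $x_g$, and hence $x$.

Now let $V\in\A$. The last part is private for $V$. If $V\in\mathcal U_g$, then scheme 1) is private for $V$, and scheme 2) carries only $\kappa_g$. If $V\notin\mathcal U_g$, then scheme 2) is private for $V$, and scheme 1) carries only the uniform element $x_g+\kappa_g$. In both cases the joint distribution of the two observations does not depend on $x_g$. The pairs for different $g$ are independent given $x$, so $V$ is private.

There are at most $N(c+1)L+kL$ columns and $H(x)=kL\log q$. The information ratio is thus at most $(c+1)/\delta+1$. Let $c$ tend to $\mu\log q/\gamma$ and, for even $q$, let $\gamma$ tend to $1/4$.
\end{proof}

\section{A Kakeya Bound for Arbitrary Encoders}\label{sec:lower}

We now show that, for two packets of length $m$, a constant fraction of the linear combinations cannot all fall more than $O(m)$ bits below the largest entropy. The first lemma is a variant of the Kakeya bounds in \cite{DKSS}. We include its proof to obtain the form that we need.

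\begin{lemma}\label{lem:kak}
Let $D\subseteq\F_q$ have $k\ge1$ elements, and let $\mathcal K,\mathcal Y\subseteq\F_q^r$ with $|\mathcal Y|\ge\lambda q^r$ and $0<\lambda\le1$. Suppose that for every $y\in\mathcal Y$ there is a $z$ with $z+ty\in\mathcal K$ for all $t\in D$. Then
\[
|\mathcal K|\ge\Bigl(\frac{\lambda q}{1+q/k}\Bigr)^r.
\]
\end{lemma}
\begin{proof}
For a large integer $j$, put $d=\lceil\lambda qj\rceil-1$ and $\nu=j+\lceil qj/k\rceil$. Suppose that $|\mathcal K|\binom{\nu+r-1}{r}<\binom{d+r}{r}$. By counting linear conditions, some non-zero polynomial $F$ of degree $d'\le d$ vanishes to order at least $\nu$ on $\mathcal K$. Let $F_0$ be its homogeneous part of degree $d'$.

Let $F^{(i)}$ be a Hasse derivative of order $|i|<j$, and let $y\in\mathcal Y$. The polynomial $F^{(i)}(z+Ty)$ vanishes to order more than $\nu-j$ at each of the $k$ elements of $D$. Its degree is at most $d<k(\nu-j)$, so it is zero. Its coefficient of $T^{d'-|i|}$ is $F_0^{(i)}(y)$. Thus $F_0$ vanishes to order at least $j$ on $\mathcal Y$.

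By \cite[Lemma 8]{DKSS}, the orders of vanishing of a non-zero polynomial of degree at most $d$ sum over $\F_q^r$ to at most $dq^{r-1}$. Hence $\lambda jq^r\le dq^{r-1}$, contrary to the choice of $d$. So $|\mathcal K|\ge\binom{d+r}{r}/\binom{\nu+r-1}{r}$, and we let $j\to\infty$.
\end{proof}

Put $\theta_k=\max\{0,\,1-\log_q(1+q/k)\}$. The next result extends \cite[Theorem 1.3]{GR}, by the same method, to conditional entropies and to arbitrary sets of points.

\begin{proposition}\label{prop:kak}
Let $X\in\F_q^{2\times m}$ and $Z$ be jointly distributed, and let $\mathcal D$ be a set of $k\ge1$ points of $\F_q^2$. Then every point $p$ satisfies
\[
\max_{p'\in\mathcal D}H(X_{p'}\,|\,Z)\ge\theta_k\,H(X_p\,|\,Z).
\]
\end{proposition}
\begin{proof}
By continuity, we may assume that all probabilities are rational. We may also assume that $p\notin\mathcal D$ and that the right-hand side is positive. Choose coordinates with $p=\langle(0,1)\rangle$ and $\mathcal D=\{\langle(1,t)\rangle:t\in D\}$.

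Let $N$ be a large common denominator of the probabilities. Fix a sequence of length $N$ whose empirical distribution is that of $Z$. Let $\Omega\subseteq\F_q^{2\times mN}$ consist of the concatenations of $N$ matrices whose joint empirical distribution with this sequence is that of $(X,Z)$. For every point $p'$, the set $\Omega_{p'}$ of observations of members of $\Omega$ is a full conditional type class. Therefore
\begin{equation}\label{eq:types}
\log|\Omega_{p'}|=NH(X_{p'}\,|\,Z)+o(N).
\end{equation}

Fix $0<\eta<1$ and put $r=\lfloor\log_q(\eta|\Omega_p|)\rfloor$. Choose a uniformly random affine map $y\mapsto\phi(y)+v$ from $\F_q^{mN}$ to $\F_q^r$, with linear part $\phi$. Its values are uniform and pairwise independent. By Chebyshev's inequality, the image $\mathcal Y$ of $\Omega_p$ misses a given vector with probability at most $q^r/|\Omega_p|\le\eta$. Fix a map for which $|\mathcal Y|\ge(1-\eta)q^r$.

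If a member of $\Omega$ has rows $y_1,y_2$, then for $t\in D$ the vector $\phi(y_1)+t(\phi(y_2)+v)$ lies in
\[
\mathcal K=\bigcup_{t'\in D}\bigl(\phi(\Omega_{\langle(1,t')\rangle})+t'v\bigr).
\]
Lemma~\ref{lem:kak} gives
\[
k\max_{p'\in\mathcal D}|\Omega_{p'}|\ge|\mathcal K|\ge\Bigl(\frac{(1-\eta)q}{1+q/k}\Bigr)^r.
\]
Take logarithms, apply \eqref{eq:types}, and let first $N\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{theorem}\label{thm:lower}
If a $\mu$-slice $\bS$ has a pencil of type $(a,b)$ with $a,b\ge1$, then
\[
\sopt(\bS)\ge\frac{\log q}{\log(1+q/a)+\log(1+q/b)}.
\]
More generally, let $0\le\varepsilon<1/3$. The same bound, multiplied by $1-3\varepsilon$, holds for every scheme with $I(x;C_V)\ge(1-\varepsilon)H(x)$ on $\Gamma$ and $I(x;C_V)\le\varepsilon H(x)$ on $\A$.
\end{theorem}
\begin{proof}
Let the pencil lie between $U$ and $W=U\oplus\Pi$. Its members are the spaces $U+p$, where $p$ is a point of the plane $\Pi$. Put
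\[
f(p)=H(C_p\,|\,C_U),\qquad g(p)=H(C_p\,|\,C_U,x),\qquad h=\max_pf(p).
\]
Then $f(p)-g(p)=I(x;C_{U+p})-I(x;C_U)$. Since $U\in\A$, this difference is at most $\varepsilon H(x)$ if $U+p\in\A$, and at least $(1-2\varepsilon)H(x)$ if $U+p\in\Gamma$.

Apply Proposition~\ref{prop:kak} to $C_\Pi$ with $Z=C_U$. It gives a point $p$ with $U+p\in\A$ and $f(p)\ge\theta_bh$. Hence $g(p)\ge\theta_bh-\varepsilon H(x)$. Apply it again with $Z=(C_U,x)$. It gives a point $p'$ with $U+p'\in\Gamma$ and $g(p')\ge\theta_ag(p)$. Consequently,
\[
h\ge f(p')\ge\theta_a\theta_bh+(1-3\varepsilon)H(x).
\]
The result follows from $h\le\max_pH(C_p)$ and
\[
1-\theta_a\theta_b\le(1-\theta_a)+(1-\theta_b)\le\log_q(1+q/a)+\log_q(1+q/b).\qedhere
\]
\end{proof}

\begin{remark}
Green and Ruzsa \cite{GR} observed that the order of the error term in their inequality is best possible. Proposition~\ref{prop:gap} shows that a deviation of this order can follow any prescribed pattern. For every $\Delta\subseteq\F_q$, there are $m$ and random $X,Y\in\F_q^m$ such that $H(X+tY)-H(X+t'Y)$ is at least an absolute positive constant times $m$ whenever $t\in\Delta$ and $t'\notin\Delta$.
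\end{remark}

\section{Comparison with Ports and Linear Codes}\label{sec:linear}

The growth in Theorem~\ref{thm:lower} is not a consequence of the $q$-polymatroid axioms.

\begin{proposition}\label{prop:port}
Every $\mu$-slice is a $q$-polymatroid port with information ratio $2$.
\end{proposition}
\begin{proof}
For $V\le P$, put $f(V)=\min\{2\dim V,2\mu+1\}$. Put $g(V)=f(V)+1$ if $V\in\A$ and $g(V)=f(V)$ otherwise. For $U\le E=P_0\oplus P$, let $\bar U$ be its projection to $P$. Define $\rho(U)=g(\bar U)/2$ if $P_0\le U$, and $\rho(U)=f(\bar U)/2$ otherwise. Both $f$ and $g$ are monotone and $f\le g$, so $\rho$ is monotone. Clearly $0\le\rho(U)\le\dim U$.

As the lattice of subspaces is modular, it suffices to check submodularity for distinct $U_1,U_2$ that contain $U_0=U_1\cap U_2$ as a hyperplane. Put $U_3=U_1+U_2$. There are four cases.
\begin{enumerate}
\item $P_0\not\le U_3$. Here we use that $f$ is a concave function of the dimension.
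\item $P_0\le U_0$. From dimension $j$ to $j+1$, the function $g$ increases by $2$ if $j<\mu-1$, by $1$ or $2$ if $j=\mu-1$, by $0$ or $1$ if $j=\mu$, and by $0$ afterwards. These increments are non-increasing in $j$, as required.
\item $P_0$ lies in exactly one of $U_1,U_2$. The inequality reads $(g-f)(\bar U_0)\ge(g-f)(\bar U_3)$. It holds because $\A$ is closed under taking subspaces.
\item $P_0$ lies in $U_3$ but in neither $U_1$ nor $U_2$. The inequality reads $f(\bar U_3)-f(\bar U_0)\ge(g-f)(\bar U_3)$. If the right-hand side is $1$, then $\dim\bar U_3\le\mu$ and the left-hand side is $2$.
\end{enumerate}
Finally, $\rho(V+P_0)-\rho(V)=(g-f)(V)/2$, $\rho(P_0)=1/2$, and $\rho(p)=1$ for every point $p\le P$.
\end{proof}

Both of our bounds for linear codes come from one lemma. For $\bj\in\{0,\dots,Q-1\}^\nu$, write $|\bj|$ for the sum of its entries. Let $N_d$ and $N_{\le d}$ count the vectors with $|\bj|=d$ and $|\bj|\le d$, respectively.

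\begin{lemma}\label{lem:grid}
Let $\F$ be an infinite field and $\C$ a finite-dimensional $\F$-space. Let $\pi\colon\C\to\F^\ell$ and $\Phi_0,\dots,\Phi_\nu\colon\C\to\F^m$ be linear, and put $\Phi(z)=\Phi_0+\sum_iz_i\Phi_i$. Let $\alpha_0,\dots,\alpha_{Q-1}\in\F$ be distinct, put $\alpha_\bj=(\alpha_{j_1},\dots,\alpha_{j_\nu})$, and let $d$ be an integer with $0\le2d<\nu(Q-1)$. Suppose that every $\Phi(\alpha_\bj)$ has rank at most $h$, and that
\[
\pi(\ker\Phi(\alpha_\bj))=\begin{cases}\F^\ell,&|\bj|\le d,\\0,&|\bj|>d.\end{cases}
\]
Then $hN_{d+1}\ge\ell N_{\le d}$.
\end{lemma}
\begin{proof}
Since $\F$ is infinite, some linear map $\F^m\to\F^h$ is injective on the image of every $\Phi(\alpha_\bj)$. Composing with it, we may assume that $m=h$.

On the grid of all $\alpha_\bj$, consider the Newton polynomials
\[
B_\bj(z)=\prod_{i=1}^\nu\ \prod_{t<j_i}(z_i-\alpha_t).
\]
We have $B_\bj(\alpha_\bj)\ne0$, and $B_\bj(\alpha_{\bj'})=0$ unless $\bj'\ge\bj$ entrywise. So they form a basis of the functions on the grid. Moreover, $z_iB_\bj=\alpha_{j_i}B_\bj+B_{\bj+\mathbf e_i}$, where the last term is zero if $j_i=Q-1$. For a $\C$-valued function $F=\sum_\bj B_\bj F_\bj$, let $F^-$ be the sum of the terms with $|\bj|\le d$.

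Let $\mathcal F$ be the space of all $F$ with $\Phi(z)F(z)=0$ throughout the grid. For $F\in\mathcal F$ we have
\[
\Phi F^-=-\Phi(F-F^-).
\]
The left-hand side involves only $B_\bj$ with $|\bj|\le d+1$, and the right-hand side only those with $|\bj|\ge d+1$. Hence $\mathcal F_0=\{F\in\mathcal F:\Phi F^-=0\}$ has codimension at most $hN_{d+1}$ in $\mathcal F$.

Let $F\in\mathcal F_0$. Then $\pi F^-$ vanishes at every $\alpha_\bj$ with $|\bj|>d$. Its coordinates are polynomials of total degree at most $d$ and of degree less than $Q$ in each variable. The Newton basis for the reversed order of the $\alpha_t$ shows that such a polynomial is determined by its values at the $\alpha_\bj$ with $|\bj|\ge\nu(Q-1)-d$. These all have $|\bj|>d$, so $\pi F^-=0$. Since $F$ and $F^-$ agree at $\alpha_\bj$ for $|\bj|\le d$, the map
\[
F\longmapsto\bigl(\pi F(\alpha_\bj)\bigr)_{|\bj|\le d}
\]
vanishes on $\mathcal F_0$. By hypothesis, it sends $\mathcal F$ onto a space of dimension $\ell N_{\le d}$. This dimension is therefore at most the codimension of $\mathcal F_0$.
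\end{proof}

To apply the lemma to a linear scheme, let $h$ be the largest rank of a map $X\mapsto vX$ on $\C_1$, for $v\in P$. The information ratio is then $h/\ell$. Fix $U\le P$ of dimension $\mu-1$ and take $\C=\C_1(U^\perp)$. The kernel of $X\mapsto vX$ on $\C$ is $\C_1((U+\langle v\rangle)^\perp)$, so \eqref{eq:lin} supplies the conditions on $\pi$. These conditions and the ranks are preserved when scalars are extended to the algebraic closure $\F$ of $\F_q$.

\begin{theorem}\label{thm:two}
If a $\mu$-slice $\bS$ has a pencil of type $(a,b)$ with $a,b\ge1$, then $\slin(\bS)\ge\min\{a,b\}$. Equality holds when $n=2$.
\end{theorem}
\begin{proof}
Put $k=\min\{a,b\}$, and let the pencil lie between $U$ and $U\oplus\Pi$. Choose $k$ private and $k$ reconstructing members. In a suitable basis $v,v'$ of $\Pi\otimes\F$, the corresponding points of $\Pi$ are spanned by vectors $v+\alpha_tv'$, $0\le t<2k$, with the private ones first. Lemma~\ref{lem:grid}, with $\Phi(z)X=(v+zv')X$, $\nu=1$, $Q=2k$ and $d=k-1$, gives $h\ge\ell k$.

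For $n=2$, two schemes for a message $x\in\F_q$ attain the bound; compare the time-sharing scheme in \cite{Kh}. The first has one column for each reconstructing point $\langle v\rangle$, chosen uniformly subject to having inner product $x$ with $v$. Every other point sees a uniform symbol in that column. The second writes $x$ as a sum of uniformly random shares $x_p$, one for each private point $p$. It has the columns $x_pc_p$, where $c_p\ne0$ is orthogonal to $p$. A reconstructing point sees all shares, and a private point misses its own. Both schemes are linear, and they have $a$ and $b$ columns, respectively.
\end{proof}

\begin{theorem}\label{thm:linear}
For all $q$ and $1\le\mu<n$, some $\mu$-slice $\bS$ on $\F_q^n$ satisfies
\[
\slin(\bS)\ge\tfrac1{12}\sqrt{(n-\mu)(q^2-1)}.
\]
\end{theorem}
\begin{proof}
Put $\nu=n-\mu$ and $Q=q$, list $\F_q$ as $\alpha_0,\dots,\alpha_{q-1}$, and let $U=\langle\mathbf e_1,\dots,\mathbf e_{\mu-1}\rangle$. For $0\le2d<\nu(q-1)$, take a slice in which
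\[
U+\Bigl\langle\mathbf e_\mu+\sum_{i=1}^\nu\alpha_{j_i}\mathbf e_{\mu+i}\Bigr\rangle\in\Gamma\iff|\bj|>d.
\]
Lemma~\ref{lem:grid} gives $\slin(\bS)\ge N_{\le d}/N_{d+1}$. It remains to choose $d$.

Let $\bj$ be uniform and put $T=\nu(q-1)/2-|\bj|$. This variable is symmetric, with $\E T^2=\nu(q^2-1)/12$. Also $\E T^4\le3(\E T^2)^2$, because the same inequality holds for each of its independent centred summands. H\"older's inequality yields
\[
\E|T|\ge(\E T^2)^{3/2}(\E T^4)^{-1/2}\ge\tfrac16\sqrt{\nu(q^2-1)}.
\]
Summing over the admissible $d$, we have
\[
\sum_d\Pr(|\bj|\le d)\ge\E\max\{T,0\}=\tfrac12\E|T|,\qquad\sum_d\Pr(|\bj|=d+1)\le1.
\]
Hence $N_{\le d}/N_{d+1}\ge\frac12\E|T|$ for some $d$.
\end{proof}

\begin{corollary}\label{cor:main}
For all $q$ and $1\le\mu<n$, the maximum over all $\mu$-slices on $\F_q^n$ satisfies
\[
\frac{\log q}{\log9}\le\max_{\bS}\sopt(\bS)\le c_0\,\mu\log q.
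\]
Moreover, for fixed $\mu$ and $q\to\infty$, a uniformly random $\mu$-slice has $\sopt(\bS)=\Theta(\log q)$ and $\slin(\bS)\ge(\frac12-o(1))q$ with probability tending to $1$, uniformly in $n$.
\end{corollary}
\begin{proof}
For the first claim, use Theorems~\ref{thm:upper} and~\ref{thm:lower} with $a=\lfloor(q+1)/2\rfloor$, so that $a,b\ge q/2$. In a random slice, a fixed pencil has $a,b=(\frac12+o(1))q$ with probability tending to $1$. Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:two} then give the second claim.
\end{proof}

\begin{example}
Consider two packets over $\F_{256}$, and declare any $128$ of the $257$ points to be reconstructing. The resulting slice is a $q$-polymatroid port of ratio $2$. By Theorem~\ref{thm:lower}, no scheme has ratio below $2.5$. The best linear rank-metric code has ratio exactly $128$. Theorem~\ref{thm:upper}, with $\delta=256/257$, gives a non-linear scheme of ratio less than $35$.
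\end{example}

\section{Conclusions and future work}\label{sec:concl}

For slices of a fixed dimension $\mu$, the worst-case cost of a $q$-access structure is of order $\log q$, regardless of the number of source packets. Equivalently, by the schemes constructed here, a linear network can deliver a constant number of secret bits per packet coordinate to any chosen family of $\mu$-dimensional observers while hiding them from all the others, and in general it cannot deliver more. The $q$-polymatroid axioms underestimate this cost by an unbounded factor, and linear rank-metric codes exceed it by an unbounded factor.

Several questions remain. The two bounds in Corollary~\ref{cor:main} differ by a factor of order $\mu$, and we do not know whether this factor is needed. Our packets are extremely long, and the constant obtained for odd $q$ is very large. It would be useful to know what can be achieved with short packets and efficient encoders. For linear codes, we have not determined the worst-case ratio when $n>2$. Finally, Theorem~\ref{thm:upper} covers only slices, and an extension to general $q$-access structures would have to control private spaces of several dimensions at once.

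\begin{thebibliography}{99}
\bibitem{ACLY} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\bibitem{CY} N. Cai and R. W. Yeung, ``Secure network coding on a wiretap network,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{SK} D. Silva and F. R. Kschischang, ``Universal secure network coding via rank-metric codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{BDFH} E. Byrne, J. V. Dinesen, R. Freij-Hollanti, and C. Hollanti, ``A $q$-polymatroid framework for information leakage in secure linear network coding,'' arXiv:2601.07567, 2026.
\bibitem{DBFH} J. V. Dinesen, E. Byrne, R. Freij-Hollanti, and C. Hollanti, ``Secret sharing in the rank metric,'' in \emph{Proc. IEEE ISIT}, 2025, arXiv:2504.18294.
\bibitem{BD} M. Bonini and J. V. Dinesen, ``Almost affine vector rank-metric codes,'' arXiv:2605.28072, 2026.
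\bibitem{Din} J. V. Dinesen, ``Entropic $q$-polymatroids and representability by rank-metric codes,'' arXiv:2612.29205, 2026.
\bibitem{LKPS} Y. Liang, G. Kramer, H. V. Poor, and S. Shamai, ``Compound wiretap channels,'' \emph{EURASIP J. Wireless Commun. Netw.}, 2009.
\bibitem{Kh} A. Khisti, ``Interference alignment for the multi-antenna compound wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011, arXiv:1002.4548.
\bibitem{AA} B. Applebaum and B. Arkis, ``On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate,'' in \emph{Proc. TCC}, 2018.
\bibitem{AARV} B. Applebaum, B. Arkis, P. Raykov, and P. N. Vasudevan, ``Conditional disclosure of secrets: Amplification, closure, amortization, lower-bounds, and separations,'' in \emph{Proc. CRYPTO}, 2017.
\bibitem{Kap} S. Kapre, ``Duality can increase the complexity of perfect secret sharing,'' arXiv:2612.42440, 2026.
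\bibitem{Dvir} Z. Dvir, ``On the size of Kakeya sets in finite fields,'' \emph{J. Amer. Math. Soc.}, vol. 22, 2009.
\bibitem{DKSS} Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan, ``Extensions to the method of multiplicities, with applications to Kakeya sets and mergers,'' \emph{SIAM J. Comput.}, vol. 42, 2013. Numbering as in arXiv:0901.2529.
\bibitem{GR} B. Green and I. Z. Ruzsa, ``On the arithmetic Kakeya conjecture of Katz and Tao,'' \emph{Period. Math. Hungar.}, vol. 78, 2019. Numbering as in arXiv:1712.02108.
\bibitem{Smo} R. Smolensky, ``Algebraic methods in the theory of lower bounds for Boolean circuit complexity,'' in \emph{Proc. STOC}, 1987.
\bibitem{Tv} H. Tverberg, ``A generalization of Radon's theorem,'' \emph{J. London Math. Soc.}, vol. 41, 1966.
\end{thebibliography}
\end{document}
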